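\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Quantum path-following:\\ Stable nonlinear iterations at polynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum SDP-solver of van Apeldoorn, Gily\'en, Gribling and de Wolf can run for many iterations because its iterates have short classical descriptions, and its authors showed that this is a real restriction. One could instead store the iterate in the amplitudes of a quantum state. However, a nonlinear step uses its input several times, so nesting such steps has a cost that is exponential in their number.

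We show that this growth is avoidable whenever the iteration is stable. Consider $T$ polynomial maps of degree $D$ on $\C^n$ whose coefficients are block-encoded with normalization $\alpha$. Suppose the orbit stays in the Euclidean unit ball, and all products of consecutive Jacobians along it have norm at most $\kappa$. Then the last iterate can be block-encoded with error $\eps$ using $\poly(T,D,\alpha,\kappa,\log n,\log(1/\eps))$ queries and gates. The nonlinearity need not be weak. In the same input model we obtain algorithms with polylogarithmic dependence on the dimension for following well-conditioned solution paths of polynomial systems, for stable polynomial differential equations, and for suitably normalized SDPs whose central path has no large eigenvalue. The main tool is that a self-correcting step can use copies of its input as a catalyst.

We also prove that $\Omega(\kappa)$ queries are needed at inverse-polynomial precision near every instance that satisfies the norm bounds with some slack, and that no analogous theorem holds under entrywise normalization.
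\end{abstract}

\section{Introduction}

\subsection{Iterating polynomial maps}

Many algorithms in optimization and numerical analysis repeat a simple nonlinear step. We consider steps of the form
\begin{equation}\label{eq:poly}
 \Phi(x)=\sum_{i+j\le D}\big(I\otimes (x^\dagger)^{\otimes i}\big)\,A_{ij}\,x^{\otimes j},\qquad x\in\C^n,
\end{equation}
where the \emph{coefficient} $A_{ij}$ is an $n^{i+1}\times n^j$ matrix. We call $\Phi$ a \emph{polynomial map} of degree $D$, and each term a \emph{monomial}. Examples are $b+Ax+B(x\otimes x)$, the map $(x^\dagger Hx)x$, and a gradient step for a real-valued polynomial.

The map has \emph{normalization} $\alpha$ if for each coefficient we are given a unitary with $A_{ij}/\alpha$ as its top-left block. Such a unitary is an \emph{$\alpha$-block-encoding} of $A_{ij}$. For instance, a matrix with entries of modulus at most $1$, and at most $s$ non-zero entries in each row and column, has an $s$-block-encoding in the sparse-access model~\cite{GSLW19}. Vectors count as matrices with one column, so a block-encoding of a vector prepares it as a subnormalized quantum state.

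The \emph{orbit} of maps $\Phi_1,\dots,\Phi_T$ is given by $x_0=0$ and $x_t=\Phi_t(x_{t-1})$. Any other starting point can be supplied as a constant map $\Phi_1$. The \emph{sensitivity} of the orbit is
\begin{equation}\label{eq:kappa}
 \max_{1\le s\le t\le T}\nrm{\Phi_t'(x_{t-1})\cdots\Phi_{s+1}'(x_s)},
\end{equation}
where $\Phi'$ is the real-linear Jacobian and the empty product is $I$. This is the largest factor by which an infinitesimal error in one iterate can grow later on. Classically, it governs how many digits one has to carry. We ask whether a quantum computer can follow an orbit of low sensitivity in time polynomial in $T$ and $\log n$.

\subsection{Quantum solvers with classical iterates}

Brand\~ao and Svore~\cite{BS17} and van Apeldoorn, Gily\'en, Gribling and de Wolf~\cite{AGGW20} gave quantum solvers for semidefinite programs (SDPs) with $m$ constraints on $n\times n$ matrices. In the latter solver the primal iterate is a quantum state, but it is always prepared afresh from a sparse classical dual vector. Section~3 of~\cite{AGGW20} shows the price of this design: for many families of SDPs every useful dual solution is dense, which forces the number of iterations up. That paper closes by asking for new algorithms, and names interior-point methods as a candidate.

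Later solvers also keep a classical iterate. The best dimension dependence at constant precision and solution size is $\widetilde O(\sqrt m+\sqrt n)$~\cite{BKL19,AG19}, against $\widetilde O(m+n)$ classically for sparse inputs~\cite{BDGV26}. The interior-point method of Kerenidis and Prakash~\cite{KP20} reads out each Newton step by tomography, and that of Apers and Gribling~\cite{AG23} for linear programs computes it explicitly. Both therefore pay polynomially in the number of variables, however well conditioned the problem is.

\subsection{Quantum solvers with quantum iterates}

For linear equations one can leave the solution in a quantum state, and pay polynomially in the condition number and $\log n$~\cite{HHL09}. For nonlinear problems the no-cloning theorem gets in the way. One use of $x_t$ needs up to $D$ uses of $x_{t-1}$, so $T$ nested steps cost about $D^T$. This growth appears in the algorithm of Leyton and Osborne~\cite{LO08} for differential equations, and in the gradient and Newton methods of Rebentrost et al.~\cite{RSW19}. Deiml and Peterseim~\cite{DP24} use an input model close to ours. Their fixed-point and Newton methods are also exponential in the number of steps, and are efficient when convergence takes very few steps.

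Linearization avoids the growth when the nonlinearity is weak. Liu et al.~\cite{LKK21} proved this for quadratic differential equations in which linear dissipation dominates. There are extensions to other classes of differential equations~\cite{Kro23,JKL25} and to algebraic systems~\cite{XXWG22}, again under smallness conditions on the nonlinear terms. Lloyd et al.~\cite{LDG20} proposed letting many copies of the state interact, so that each follows the nonlinear equation in a mean-field approximation. That proposal is closest in spirit to ours, but its treatment of accumulated errors is heuristic.

On the negative side, exponential sensitivity is known to force exponential cost~\cite{GKJ16,LKK21,LENS24}. To our knowledge it was open whether strong nonlinearity is an obstacle in its own right, when the sensitivity is low.

\subsection{Our results}

\subsubsection{Stable iterations have polynomial cost}

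We show that it is not. If the orbit lies in the unit ball and has sensitivity at most $\kappa$, then $x_T$ can be block-encoded with error $\eps$ using
\[
 \poly\big(T,D,\alpha,\kappa,\log n,\log(1/\eps)\big)
\]
queries and gates (Theorem~\ref{thm:main}). The stability assumption concerns only first derivatives along the one true orbit. With block-encoded input we also obtain the following.
\begin{itemize}
\item \emph{Nonlinear equations.} A path of zeros of $(1-\tau)F_0+\tau F_1$ that stays in the unit ball can be followed from a given start, at a cost polynomial in $D$, $\alpha$, $\log(n/\eps)$ and the largest norm of an inverse Jacobian on the path (Theorem~\ref{thm:path}). This is a nonlinear counterpart of~\cite{HHL09}.
\item \emph{Differential equations.} A polynomial equation $\dot x=f(x)$ whose solution stays in the unit ball can be solved at a cost polynomial in $D$, $\alpha$, $\log(n/\eps)$, the evolution time and the sensitivity of the solution (Theorem~\ref{thm:ode}). No dissipation is required.
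\item \emph{An interior-point method without tomography.} For SDPs over density matrices, with the stacked constraint matrices block-encoded with normalization $1$, we follow a central path at cost $\poly(K,1/\eps,\log(mn))$. Here $K/n$ bounds the eigenvalues along the path (Theorem~\ref{thm:sdp}). The dual vector may be dense.
\end{itemize}
All outputs are quantum states or block-encodings. The degrees of our polynomials are large, and we have not tried to optimize them.

\subsubsection{Two tools}

\paragraph{Self-correcting steps are catalytic.}
Suppose a circuit uses reflections about a state $\phi$, and prepares the \emph{same} state $\psi'$ for every $\phi$ near some $\psi$. We show that polynomially many copies of $\psi$ can then produce a copy of $\psi'$ while remaining essentially undisturbed. The reason is that, after symmetrizing over the copies, the amplitudes for disturbing them are derivatives of the output with respect to $\phi$. The same copies can be reused, so the costs of successive self-correcting steps add up instead of multiplying. This does not contradict no-cloning, because $\psi'$ is fixed in advance by the problem.

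\paragraph{Every stable step can be made self-correcting.}
The history $(x_1,\dots,x_t)$ solves a polynomial system whose inverse Jacobian has norm at most $T\kappa$. We give a circuit that recovers such a solution, to exponential precision, from any nearby vector. Two difficulties arise. The Jacobian involves complex conjugation, which cannot be applied to an unknown state. Also, nesting Newton steps up to the precision we need would cost more than a polynomial. We handle the first by a Schur complement, and the second by summing a series over trees in superposition.

\subsubsection{Limits and lower bounds}

The Euclidean normalization is essential. If vectors are bounded entrywise and stored as diagonal matrices, then even iterations with vanishing Jacobians can need $\Omega(2^T)$ queries (Proposition~\ref{prop:entrywise}). In particular, we claim no speed-up for combinatorial SDPs such as MAXCUT.

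Dependence on $\kappa$ is also unavoidable, instance by instance. Near every instance that satisfies our norm bounds with a factor $2$ to spare, block-encoding the iterates to inverse-polynomial precision takes $\Omega(\kappa)$ queries (Theorem~\ref{thm:lower}). At such precision, sensitivity therefore determines the query complexity up to a polynomial.

\paragraph{Organization.}
Section~\ref{sec:upper} proves the two main theorems, and Section~\ref{sec:apps} gives the applications. Section~\ref{sec:downside} discusses the normalization and Section~\ref{sec:lower} proves the lower bound. Appendix~\ref{app:perturb} contains a classical perturbation estimate.

\section{A quantum algorithm for stable iterations}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $\Phi_1,\dots,\Phi_T$ be polynomial maps on $\C^n$ of degree $D$ and normalization $\alpha$. Suppose their orbit satisfies $\nrm{x_t}\le1$ for all $t$ and has sensitivity at most $\kappa$. Then a $2$-block-encoding of $x_T$ with error $\eps$ can be implemented with $\poly(T,D,\alpha,\kappa,\log n,\log(1/\eps))$ queries and gates.
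\end{theorem}

\begin{theorem}\label{thm:path}
Let $F_0,F_1$ be polynomial maps on $\C^n$ of degree $D$ and normalization $\alpha$, and let $F_\tau=(1-\tau)F_0+\tau F_1$. Let $x(\tau)$, $\tau\in[0,1]$, be a continuous path with
\[
 F_\tau(x(\tau))=0,\qquad \nrm{x(\tau)}\le1,\qquad \nrm{F_\tau'(x(\tau))^{-1}}\le\kappa .
\]
Given an $\alpha$-block-encoding of $x(0)$, a $2$-block-encoding of $x(1)$ with error $\eps$ can be implemented with $\poly(D,\alpha,\kappa,\log n,\log(1/\eps))$ queries and gates.
\end{theorem}

From a block-encoding of $x$ one obtains the state $x/\nrm x$ by amplitude amplification, and expectation values $x^\dagger Ox$ by amplitude estimation.

\paragraph{Notation and assumptions.}
Norms are Euclidean norms of vectors and operator norms of real- or complex-linear maps. We write $I$ for identity maps and use base-$2$ logarithms. The bounds $T,D,\alpha,\kappa\ge1$ are known to the algorithm, and $0<\eps<1/2$. A block-encoding of $A$ \emph{with error $\eps$} is a block-encoding of some $\tilde A$ with $\nrm{\tilde A-A}\le\eps$.

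\paragraph{Computational model.}
A query is a controlled call to an input block-encoding or its inverse. Gates are arbitrary two-qubit gates, and \emph{cost} counts both queries and gates. A quantity is \emph{moderate} if it is at most a fixed polynomial in the parameters of the theorem being proved, not counting the precision. We assume that the input block-encodings use moderately many ancilla qubits. A matrix is \emph{available} if, for every $p$, it has a block-encoding with moderate normalization and error $2^{-p}$ whose cost is a moderate multiple of $p^{O(1)}$.

\paragraph{Block-encoding toolbox.}
We use the following facts from~\cite{GSLW19} (Lemmas 52--53 and Theorems 30, 41, 26 and 58 of the arXiv version). Here $A$ and $v$ have $a$-block-encodings, and the target error is $\delta$.
\begin{enumerate}
\item[(B1)] Adjoints, products, tensor products and sums can be block-encoded with one call to each operand. Normalizations multiply for products and add for sums.
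\item[(B2)] If $\nrm A\le(1-\gamma)a'$, then an $a'$-block-encoding of $A$ takes $\poly(a/a',1/\gamma,\log(a/\delta))$ calls.
\item[(B3)] If $\nrm{A^{-1}}\le b$, then a $2b$-block-encoding of $A^{-1}$ takes $O(ab\log(ab+b/\delta))$ calls.
\item[(B4)] If $\nrm v\ge1$, then a $1$-block-encoding of $v/\nrm v$ takes $O(a\log(1/\delta))$ calls.
\item[(B5)] If $A$ is Hermitian, then $e^{-i\theta A}$ takes $O(a|\theta|+\log(1/\delta))$ calls.
\end{enumerate}
An inexact block-encoding is an exact block-encoding of a nearby matrix. Hence a \emph{constant} number of nested applications of these facts, with moderate parameters, preserves availability.

We also use (B1) for exponentially long sums. Suppose the terms are indexed by strings, and the superposition over strings with the right weights is easy to prepare. Suppose also that an efficient classical algorithm turns a string into a list of at most $u$ calls to $M$ fixed subroutines, together with the registers they act on. We can run all the lists in superposition. In each of $u$ rounds we route the registers by controlled swaps, and make one controlled call to each subroutine and its inverse. Such an \emph{indexed sum} takes $O(uM)$ calls, however many terms it has.

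\subsection{The framework: chaining correctors}

\begin{definition}
Let $z,z'\in\C^N$. A \emph{corrector} from $z$ to $z'$ with radius $\eta\le1$ is a family of circuits that makes $z'$ available, given the input oracles and any block-encoding, with moderate normalization, of any $\tilde z$ with $\nrm{\tilde z-z}\le\eta$. The circuits may depend on the normalization and the number of ancillas of that block-encoding, but not on $\tilde z$.
\end{definition}

\begin{theorem}[Chaining]\label{thm:chain}
Let $z_0=0,z_1,\dots,z_T\in\C^N$. Suppose that for each $t$ we have a corrector from $z_{t-1}$ to $z_t$ with radius $\eta$, with the same cost and normalization bounds for all $t$. If $T$, $\log N$, $1/\eta$ and $\max_t\nrm{z_t}$ are moderate, then $z_T$ is available.
\end{theorem}

We store a vector $z$ as the unit vector $\psi(z)=(1,z)/\sqrt{1+\nrm z^2}$, and write $\psi_t=\psi(z_t)$. The next subsection turns the $t$th corrector into a unitary $U_t$ with
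\begin{equation}\label{eq:catalyst}
 U_t\big(\psi_{t-1}^{\otimes k}\otimes\ket\bot\big)\approx\psi_{t-1}^{\otimes k}\otimes\psi_t ,
\end{equation}
where $\ket\bot$ is an extra basis state that marks an empty register. The algorithm is then as follows.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Meta-Algorithm 1.} Preparing $\psi_T$.
\begin{enumerate}
\item Prepare $k$ copies of the basis state $\psi_0$.
\item For $t=1,\dots,T-1$, apply $U_t$ to $k$ empty registers in turn, using the same $k$ copies of $\psi_{t-1}$ each time.
\item Apply $U_T$ once, to the output register.
\item Undo steps 2 and 1.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Using copies as a catalyst}

For a unit vector $\phi$, let $R_\phi=I-2\ket\phi\bra\phi$. We first replace reflections by copies. The construction is a variant of the partial swaps of Lloyd, Mohseni and Rebentrost~\cite{LMR14}. It gives up unitarity in exchange for an exact identity.

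\begin{lemma}\label{lem:copies}
Suppose a circuit with $q\ge1$ controlled calls to $R_\phi$ is a $1$-block-encoding of a matrix $P(\phi)$. Let $d=20q^2$. There is an operator $\widehat P$, independent of $\phi$ and acting on $d$ extra registers, such that
\[
 \bra{\phi^{\otimes d}}\widehat P\ket{\phi^{\otimes d}}=P(\phi)\qquad\text{for all unit vectors }\phi\in\C^N .
\]
It has a $2$-block-encoding that uses the same input queries as the circuit and $O(d\log N)$ extra gates.
\end{lemma}
\begin{proof}
Let $g=20q$ and $G=I+(e^{i\pi/g}-1)\,\mathrm{SWAP}$, where the swap exchanges the reflected register with an extra register. The expectation of $G$ in the state $\phi$ of the extra register is $I+(e^{i\pi/g}-1)\ket\phi\bra\phi$, whose $g$th power is $R_\phi$. Replace each reflection by $g$ applications of $G$ with the same control, each on a fresh extra register. The resulting operator $\widehat P$ satisfies the identity.

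The eigenvalues of $G$ are $e^{i\pi/g}$ and $2-e^{i\pi/g}$. So controlled-$G$ has a block-encoding with normalization $|2-e^{i\pi/g}|\le1+\pi^2/g^2$: compute the eigenvalue of the swap, rotate an ancilla accordingly, and uncompute. The total normalization is at most $(1+\pi^2/g^2)^{qg}\le e^{\pi^2/20}<2$.
\end{proof}

The next lemma is the heart of the paper.

\begin{lemma}[Catalysis]\label{lem:catalysis}
Let $\psi\in\C^N$ be a unit vector, let $H$ be Hermitian with $\nrm H\le1$, let $0<\eta\le1$, and let $q,L\ge1$ be integers. Put
\[
 d=20q^2,\qquad k=4d,\qquad h=\eta\,(4Nd)^{-(L+2)} .
\]
Suppose a circuit with $q$ controlled calls to $R_\phi$ is a $1$-block-encoding of $H$ with error $h^{L+2}$, for every unit vector $\phi$ with $\nrm{\phi-\psi}\le\eta$. Then there is a Hermitian operator $\widehat H$ such that
\[
 \nrm{\widehat H(\psi^{\otimes k}\otimes w)-\psi^{\otimes k}\otimes Hw}\le 4\cdot2^{-L}\qquad\text{for all unit vectors }w .
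\]
It has a $2$-block-encoding that makes no reflections and whose cost is polynomial in $\log N$ and the size of the circuit.
\end{lemma}
\begin{proof}
Take $\widehat P$ from Lemma~\ref{lem:copies} and replace it by $(\widehat P+\widehat P^\dagger)/2$. Since $H$ is Hermitian, this does not increase the error. Let $\widehat H$ be the average of $\widehat P$ over all ways to place its $d$ extra registers among $k$ registers. This is an indexed sum with normalization $2$. Put $E=\widehat P-I\otimes H$, so that $\nrm E\le3$.

The vector $v=(\widehat H-I\otimes H)(\psi^{\otimes k}\otimes w)$ is symmetric in the $k$ registers. We decompose it by the number of registers that are orthogonal to $\psi$, as is done for Bose gases~\cite{LNSS15}:
\[
 v=\sum_{j=0}^{d}\binom kj^{-1/2}\sum_{S\subseteq[k],\,|S|=j}(u_j)_S\otimes\psi^{\otimes([k]\setminus S)},\qquad \nrm v^2=\sum_j\nrm{u_j}^2 .
\]
Here $u_j$ lies in the tensor product of $\mathrm{Sym}^j(\psi^\perp)$ and the space of $w$. For $x\perp\psi$ we have $\langle\psi+x|\psi\rangle=1$, and therefore
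\begin{equation}\label{eq:generating}
 \sum_j\binom kj^{1/2}\bra{x^{\otimes j}}u_j
 =\bra{(\psi+x)^{\otimes k}}v
 =\bra{(\psi+x)^{\otimes d}}E\ket{\psi^{\otimes d}}\,w .
\end{equation}

\emph{Large $j$.} The right-hand side of~\eqref{eq:generating} does not depend on $k$, and the vectors $x^{\otimes j}$ span $\mathrm{Sym}^j(\psi^\perp)$. Hence $\binom kj^{1/2}u_j$ is unchanged if we repeat the construction with $k=d$. In that case too $\nrm v\le3$. It follows that
\[
 \nrm{u_j}\le3\binom dj^{1/2}\binom kj^{-1/2}\le3(d/k)^{j/2}=3\cdot2^{-j}.
\]
So the terms with $j>L$ contribute at most $3\cdot2^{-L}$ to $\nrm v$.

\emph{Small $j$.} Fix a unit vector $x\perp\psi$ and $0\le j\le L$. For $\zeta\in\C$ let
\[
 f(\zeta)=\bra{(\psi+\zeta x)^{\otimes d}}E\ket{(\psi+\zeta x)^{\otimes d}}=\sum_{a,b}c_{ab}\,\zeta^a\bar\zeta^{\,b},\qquad \nrm{c_{ab}}\le3d^{a+b}.
\]
If $|\zeta|=h$, then the unit vector along $\psi+\zeta x$ is within $h\le\eta$ of $\psi$. The hypothesis gives $\nrm{f(\zeta)}\le(1+h^2)^dh^{L+2}\le2h^{L+2}$. The average of $e^{ij\theta}f(he^{i\theta})$ over $\theta$ equals $\sum_ac_{a,a+j}h^{2a+j}$. Isolating the term $a=0$ and using $dh\le1/2$, we get
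\[
 \nrm{c_{0j}}\le2h^{L+2-j}+3d^j\sum_{a\ge1}(dh)^{2a}\le8d^{L+2}h^2 .
\]
By~\eqref{eq:generating}, $c_{0j}w=\binom kj^{1/2}\bra{x^{\otimes j}}u_j$. The average of $\ket{x}\bra{x}^{\otimes j}$ over unit vectors $x\perp\psi$ is the maximally mixed state on $\mathrm{Sym}^j(\psi^\perp)$, a space of dimension at most $N^j$. Hence
\[
 \nrm{u_j}\le N^{j/2}\cdot8d^{L+2}h^2\le8\cdot16^{-(L+2)} .
\]
These $L+1$ terms contribute at most $2^{-L}$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $\rho$ be a moderate bound on all $\nrm{z_t}$, and let $\eta'=\eta/(8(1+\rho^2))$.

\emph{From reflections to a vector.} Let $\phi=(\phi_0,\phi_1)\in\C\oplus\C^N$ be a unit vector within $\eta'$ of $\psi_{t-1}$. Then $|\phi_0|\ge\frac12(1+\rho^2)^{-1/2}$ and $\nrm{\phi_1-\phi_0z_{t-1}}\le(1+\rho^2)^{1/2}\eta'$. So $\phi_1/\phi_0$ is within $\eta/4$ of $z_{t-1}$. The first column of $(I-R_\phi)/2$ is $(|\phi_0|^2,\bar\phi_0\phi_1)$. By (B1) and (B3), a circuit that calls $R_\phi$ can therefore block-encode a vector within $\eta$ of $z_{t-1}$.

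\emph{Constructing $U_t$.} Feed this block-encoding to the $t$th corrector, and apply (B4) to $(1,z_t)$. By (B1) we obtain a $1$-block-encoding of
\[
 H_t=\tfrac i2\big(\ket{\psi_t}\bra\bot-\ket\bot\bra{\psi_t}\big)
\]
with error $2^{-p}$, valid for all such $\phi$. Its size, and hence its number $q$ of reflections, is at most $Qp^c$ for a constant $c$ and a moderate $Q$. We take $Q\ge\max\{2,T,1/\eta',\log(N+1)\}$, and pad the circuits so that $q$ is the same for all $t$.

Lemma~\ref{lem:catalysis} applies provided that
\[
 p\ge(L+2)\log(1/\eta')+(L+2)^2\log\big(80(N+1)q^2\big).
\]
The right-hand side depends only logarithmically on $p$, so $p=\lceil QL^4\rceil$ suffices once $L$ exceeds a constant. Let $U_t=e^{-i\pi\widehat H_t}$. The evolution under $I\otimes H_t$ preserves the form $\psi_{t-1}^{\otimes k}\otimes w$, and $e^{-i\pi H_t}\ket\bot=\psi_t$. By Duhamel's formula,~\eqref{eq:catalyst} holds with error at most $4\pi2^{-L}$. We implement $U_t$ by (B5), with a further error $2^{-L}$ on the whole state including ancillas.

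\emph{Adding up.} Meta-Algorithm~1 applies at most $2Tk$ of these unitaries or their inverses. Their errors add, so it prepares $\psi_T$, with all other registers restored, up to error $O(Tk2^{-L})$. Since $k=80q^2$ is polynomial in $Q$ and $L$, any target error $\delta$ is met with $L=O(\log(Q/\delta))$. The total cost is then polynomial in $Q$ and $\log(1/\delta)$. Thus $\psi_T$ is available. Dividing by its first entry, using (B3), makes $z_T$ available.
\end{proof}

\subsection{A corrector for a well-conditioned zero}

A monomial in~\eqref{eq:poly} has $i$ \emph{bra arguments} and $j$ \emph{ket arguments}, and is real-linear in each of them. Substituting one monomial into one argument of another gives a monomial again. For a ket argument this is clear. For a bra argument it follows from
\[
 \big((I\otimes(y^\dagger)^{\otimes a})\,V\,y^{\otimes b}\big)^\dagger=(y^\dagger)^{\otimes b}\,V^\dagger\,(I\otimes y^{\otimes a}).
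\]
In both cases the new coefficient is a product of the outer coefficient and $V$ or $V^\dagger$, up to identity factors and permutations of registers. So the normalizations multiply.

In degree one, a polynomial map is a real-linear map $y\mapsto Py+(I\otimes y^\dagger)\gamma$, with a matrix $P$ and a vector $\gamma\in\C^N\otimes\C^N$. We call it available if $P$ and $\gamma$ are. By the above, available real-linear maps are closed under sums and composition. They are also closed under the transpose $J\mapsto J^{\mathsf T}$ for the real inner product $\re\langle u,y\rangle$, which replaces $(P,\gamma)$ by $(P^\dagger,\mathrm{SWAP}\,\gamma)$.

\begin{lemma}\label{lem:inverse}
If a real-linear map $J$ on $\C^N$ is available and $\nrm{J^{-1}}$ is moderate, then $J^{-1}$ is available.
\end{lemma}
\begin{proof}
Let $\nrm{J^{-1}}\le b$. Write $J^{\mathsf T}J=P+\Theta$, with $P$ complex-linear and $\Theta$ antilinear. As a real symmetric map, $P+\Theta\succeq b^{-2}I$. Multiplication by $i$ is orthogonal, and conjugating by it turns $P+\Theta$ into $P-\Theta$. So $P-\Theta\succeq b^{-2}I$, and averaging gives $P\succeq b^{-2}I$. By (B3), $P^{-1}$ is available. The map
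\[
 Z=(P-\Theta)P^{-1}(P+\Theta)=P-\Theta P^{-1}\Theta
\]
is complex-linear and available, and $\nrm{Z^{-1}}\le b^4\nrm P$. By (B3) again, $Z^{-1}$ is available. Finally, $J^{-1}=Z^{-1}(P-\Theta)P^{-1}J^{\mathsf T}$.
\end{proof}

\begin{lemma}\label{lem:corrector}
Let $S$ be moderate. For $z=(x_1,\dots,x_S)\in\C^{nS}$ let $F(z)=\sum_sF_s(x_s)$, where each $F_s:\C^n\to\C^{nS}$ is a polynomial map of degree $D$ with available coefficients. Suppose $F(z^*)=0$, every block of $z^*$ has norm at most $1$, and $\nrm{F'(z^*)^{-1}}$ is moderate. Then there is a corrector from $z^*$ to $z^*$ with a radius $\eta$ such that $1/\eta$ is moderate.
\end{lemma}
\begin{proof}
We are given a block-encoding of some $z$ with $\nrm{z-z^*}\le\eta$, where $\eta\le1/D$ is fixed below.

\emph{Expanding around $z$.} Each block $x_s$ has norm at most $1+1/D$, so (B2) gives it normalization $1+2/D$. Expand
\[
 F(z+y)=\sum_{i+j\le D}\big(I\otimes(y^\dagger)^{\otimes i}\big)W_{ij}\,y^{\otimes j}.
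\]
A term of $W_{ij}$ is specified by an index $s$, a monomial of $F_s$, and one of at most $D^{i+j}$ choices of the arguments that receive $y$. The other arguments receive $x_s$, and contribute a factor at most $(1+2/D)^D\le e^2$ to the normalization. So $W_{ij}$ is an indexed sum with moderately many calls, and its normalization is a moderate multiple of $D^{i+j}$.

In particular, $F(z)$ and $J=F'(z)$ are available. Both $\nrm{F(z)}$ and $\nrm{J-F'(z^*)}$ are at most a moderate multiple of $\eta$. For small enough $\eta$ we thus have $\nrm{J^{-1}}\le2\nrm{F'(z^*)^{-1}}$, and $J^{-1}$ is available by Lemma~\ref{lem:inverse}.

Applying $J^{-1}$ to the equation $F(z+y)=0$ shows that $y^*=z^*-z$ solves
\begin{equation}\label{eq:fixed}
 y=r+\sum_{\nu=1}^{M-2}m_\nu(y,\dots,y),\qquad r=-J^{-1}F(z).
\end{equation}
Here $M=O(D^2)$, and $m_\nu$ is a monomial with $j_\nu\ge2$ arguments. For some moderate $\lambda\ge1$ that does not depend on $\eta$, we can take the normalization of $m_\nu$ to be $\lambda^{j_\nu-1}$. Put $\varrho=1/(16M^3\lambda)$. Now fix $\eta\le\varrho$ small enough that also $\nrm r\le\varrho/2$, with $1/\eta$ still moderate. By (B2) we give $r$ normalization $\varrho$.

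\emph{Solving by a sum over trees.} We use the classical tree expansion of an inverse map~\cite{BCW82}. Consider ordered rooted trees in which each inner node has a label $\nu$ and $j_\nu$ children. A leaf has value $r$, and an inner node has value $m_\nu$ applied to the values of its children. In a tree with $l$ leaves, the numbers $j_\nu-1$ sum to $l-1$ over the inner nodes. So its value has a block-encoding with normalization $\lambda^{l-1}\varrho^l$ that makes one subroutine call per node.

Such a tree has fewer than $2l$ nodes. In prefix notation, padded with blanks, it is a string of length $2l$ over $M$ symbols. The trees with $l$ leaves therefore have total normalization at most
\begin{equation}\label{eq:treeweight}
 M^{2l}\lambda^{l-1}\varrho^l=(16M)^{-l}/\lambda .
\end{equation}
Hence the sum $\hat y$ of the values of all trees converges absolutely, and $\nrm{\hat y}\le1/(15M\lambda)$. Grouping trees by their root shows that $\hat y$ solves~\eqref{eq:fixed}. The ball of radius $1/(15M\lambda)$ also contains $y^*$. On this ball the right-hand side of~\eqref{eq:fixed} has Lipschitz constant at most $M\max_{j\ge2}j(15M)^{1-j}\le2/15$. So $\hat y=y^*$.

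By~\eqref{eq:treeweight}, dropping the trees with more than $p$ leaves changes $\hat y$ by less than $2^{-p-1}$. What remains is an indexed sum. We choose $l\le p$ with weight $(16M)^{-l}/\lambda$, choose a uniform string of length $2l$, and let strings that do not describe a tree with $l$ leaves contribute zero. This takes $O(pM)$ subroutine calls, and errors in the normalized subroutines add over the fewer than $2p$ nodes. Only a constant number of constructions were nested, so $z^*=z+y^*$ is available.
\end{proof}

\subsection{Total runtime}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z_t=(x_1,\dots,x_t,0,\dots,0)\in\C^{nT}$, so that $\nrm{z_t}\le\sqrt T$. The first $t$ blocks of $z_t$ form a zero of
\[
 F(u_1,\dots,u_t)=\big(u_s-\Phi_s(u_{s-1})\big)_{s=1}^t,\qquad u_0=0 .
\]
This map has the form required by Lemma~\ref{lem:corrector}. Its Jacobian at that zero is block bidiagonal. The inverse is block triangular, and its blocks are the products in~\eqref{eq:kappa}. So the inverse has norm at most $T\kappa$.

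A corrector from $z_t$ to $z_{t+1}$ now works as follows. It keeps the first $t$ blocks of its input and recovers $(x_1,\dots,x_t)$ by Lemma~\ref{lem:corrector}. It then gives $x_t$ normalization $1+1/D$ by (B2), evaluates~\eqref{eq:poly} by (B1), and appends $x_{t+1}$. For $t=0$ it just outputs the constant term of $\Phi_1$. By Theorem~\ref{thm:chain}, $z_T$ is available. Take its last block and apply (B2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Lemma~\ref{lem:corrector} with $S=1$ gives correctors from $x(\tau)$ to itself, with a common radius $\eta$. By the implicit function theorem, $\nrm{\dot x(\tau)}\le2\kappa\alpha(D+1)^2$. So for a moderate $T$, consecutive points $x(t/T)$ are within $\eta/2$ of each other. The corrector for $x(t/T)$ is then a corrector from $x((t-1)/T)$ to $x(t/T)$ with radius $\eta/2$. Prepend a corrector that ignores its input and outputs $x(0)$, and apply Theorem~\ref{thm:chain} and (B2).
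\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Monotone equations and convex polynomials}

For monotone problems, stability comes for free.

\begin{corollary}
Let $F$ be a polynomial map of degree $D$ and normalization $\alpha$, and let $\mu>0$. Suppose $\re\langle v,F'(x)v\rangle\ge\mu\nrm v^2$ for all $v$ and all $x$ in the unit ball, and $F$ has a zero $x^*$ with $\nrm{x^*}\le1/2$. Then $x^*$ can be block-encoded with error $\eps$ at cost $\poly(D,\alpha,1/\mu,\log(n/\eps))$.
\end{corollary}
\begin{proof}
On the unit ball, $\nrm{F'}\le G:=\alpha(D+1)^3$. So $\Phi(x)=x-(\mu/G^2)F(x)$ satisfies $\nrm{\Phi'}\le(1-\mu^2/G^2)^{1/2}$ there. Its orbit stays within $1/2$ of $x^*$, has sensitivity $1$, and is within $\eps/2$ of $x^*$ after $O(G^2\mu^{-2}\log(1/\eps))$ steps. Apply Theorem~\ref{thm:main}.
\end{proof}

Taking $F$ to be a gradient, this minimizes strongly convex polynomials whose minimizer has norm at most $1/2$.

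\subsection{Nonlinear differential equations}

\begin{theorem}\label{thm:ode}
Let $f$ be a polynomial map on $\C^n$ of degree $D$ and normalization $\alpha$. Let $x(t)$ solve $\dot x=f(x)$ on $[0,t_*]$, with $\nrm{x(t)}\le1$ and $\nrm{\partial x(t)/\partial x(s)}\le\kappa$ for all $0\le s\le t\le t_*$. Given an $\alpha$-block-encoding of $x(0)$, a $2$-block-encoding of $x(t_*)$ with error $\eps$ can be implemented at cost $\poly(1+t_*,D,\alpha,\kappa,\log(n/\eps))$.
\end{theorem}

For example, $\kappa=1$ whenever the symmetric part of $f'(x(t))$ is negative semidefinite along the solution. This covers gradient flows of convex polynomials, even when $f$ has no linear term.

\begin{proof}
Scale $x$ by $D/(D+1)$. Then $\nrm{x(t)}\le1-1/(D+1)$, and the normalization is at most $e\alpha$. Put $W=e\alpha(D+1)^2$, and let $\mathcal Lg(x)=g'(x)f(x)$. Applying $\mathcal L$ to a monomial substitutes a monomial of $f$ into one of its arguments, in all possible ways. By induction, for $l\ge1$ the map $\mathcal L^l\mathrm{id}$ is a sum of monomials of degree at most $lD$, with total normalization at most $l!\,(DW)^l$. It is an indexed sum over the sequence of substitutions.

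Divide $[0,t_*]$ into $\lceil4DWt_*\rceil$ steps of equal length $h\le1/(4DW)$, and use the Taylor step
\[
 \Phi=\sum_{l=0}^p\frac{h^l}{l!}\,\mathcal L^l\mathrm{id}.
\]
It has degree at most $pD$ and normalization $2$. A query to one of its coefficients takes $\poly(p,D)$ queries to $f$, and $\Phi'$ is $2(pD)^2$-Lipschitz on the unit ball. Taylor's formula gives
\[
 x(t+h)-\Phi(x(t))=\int_0^h\frac{(h-s)^p}{p!}\,(\mathcal L^{p+1}\mathrm{id})(x(t+s))\,ds .
\]
This remainder, and its derivative with respect to $x(t)$, both have norm at most $\delta=(p+1)D\kappa\,4^{-p}$.

Apply Lemma~\ref{lem:perturb} with $\Phi_1$ the constant $x(0)$ and all later maps equal to $\Phi$. The $u_t$ are the values of the solution at the grid points, $M_1=0$, and the later $M_t$ are the derivatives of the exact time-$h$ flow. For $p=O(\log(2(1+t_*)D\alpha\kappa/\eps))$ its hypotheses hold. The orbit then stays in the unit ball, has sensitivity at most $2\kappa$, and ends within $\eps/4$ of $x(t_*)$. Apply Theorem~\ref{thm:main}, undo the scaling, and use (B2).
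\end{proof}

\subsection{An interior-point method without tomography}

Consider a feasible SDP over $n\times n$ density matrices, with Hermitian $C,A_1,\dots,A_m$ and real $b$:
\[
 \mathrm{OPT}=\max\{\Tr(CX):\ \mathcal A(X)=b,\ \Tr X=1,\ X\succeq0\},\qquad \mathcal A(X)=\big(\Tr(A_jX)\big)_{j=1}^m .
\]
Put $\omega=6/\eps^2$ and $f(X)=\Tr(CX)-\frac\omega2\nrm{\mathcal A(X)-b}^2$. For $\beta\ge0$, let $X_\beta$ be the density matrix that maximizes $\beta f(X)+2\Tr\sqrt{X/n}$. We call $(X_\beta)$ the \emph{central path}. The square-root regularizer is the one used in~\cite{ALO15}, and we factor $X=VV^\dagger$ as in~\cite{BM03}.

\begin{theorem}\label{thm:sdp}
The matrix $X=X_{2/\eps}$ satisfies $\Tr(CX)\ge\mathrm{OPT}-\eps$ and $\nrm{\mathcal A(X)-b}\le\eps$. Suppose we have $1$-block-encodings of $C$, of $b$, and of the $mn\times n$ matrix $\mathbf A=\sum_j\ket j\otimes A_j$. Suppose we also know a $K$ with $\nrm{X_\beta}\le K/n$ for all $\beta\le2/\eps$. Then a purification of $X$ can be prepared with error $\delta$ at cost $\poly(K,1/\eps,\log(mn/\delta))$.
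\end{theorem}

One can always take $K=n$. Polynomial dependence on $K$ cannot be avoided, because a diagonal $C$ already encodes unstructured search among $n$ items.

\begin{proof}
The regularizer takes values in $[0,2]$, so $f(X)\ge\mathrm{OPT}-\eps$. This gives the bound on $\Tr(CX)$. It also gives $\frac\omega2\nrm{\mathcal A(X)-b}^2\le2+\eps\le3$, which is the second bound.

By strict concavity, $X_\beta$ is unique and continuous in $\beta$. It is positive definite because the square root has infinite slope at $0$. So for a real multiplier $\lambda_\beta$,
\[
 S_\beta:=\lambda_\beta I-\beta\nabla f(X_\beta)=(nX_\beta)^{-1/2}\succeq K^{-1/2}I,
 \qquad \nabla f(X)=C-\omega\sum_j(\mathcal A(X)-b)_jA_j .
\]
From $\nrm{\mathbf A}\le1$ we get $\nrm{\sum_jy_jA_j}\le\nrm y$ and $\nrm{\mathcal A(WV^\dagger)}\le\nrm W_F\nrm V_F$, where $\nrm\cdot_F$ is the Frobenius norm. Taking the trace of $S_\beta X_\beta$ then shows that $|\lambda_\beta|\le\Lambda:=1+2(1+2\omega)/\eps$ for $\beta\le2/\eps$.

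View $V\in\C^{n\times n}$ as a vector. Then $(\sqrt{X_\beta},\lambda_\beta)$ is a zero of
\[
 F_\beta(V,\lambda)=\Big(\big((\re\lambda)I-\beta\nabla f(VV^\dagger)\big)V-I/\sqrt n,\ \ \tfrac12(1-\nrm V_F^2)+i\im\lambda\Big).
\]
This is a polynomial map of degree $3$, and it is affine in $\beta$. Its coefficients are built from $C$, from $\sum_jb_jA_j=(b^\dagger\otimes I)\mathbf A$, and from $\sum_jA_j\otimes A_j$. The last matrix is the product of $\mathbf A$ on one register and $\mathbf A^\dagger$ on another. So the normalization is $\poly(1/\eps)$.

At this zero, the Jacobian maps $(W,\ell)$ to $(\mathcal HW+(\re\ell)V,\ -\re\langle V,W\rangle+i\im\ell)$. Here $\mathcal H$ is half the real Hessian of $\lambda_\beta\nrm V_F^2-\beta f(VV^\dagger)$. It is symmetric, has norm $\poly(1/\eps)$, and satisfies
\[
 \re\langle W,\mathcal HW\rangle=\Tr(W^\dagger S_\beta W)+\tfrac{\beta\omega}2\nrm{\mathcal A(WV^\dagger+VW^\dagger)}^2\ge K^{-1/2}\nrm W_F^2 .
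\]
Since $\nrm V_F=1$, the Schur complement $\re\langle V,\mathcal H^{-1}V\rangle$ is at least $1/\nrm{\mathcal H}$. So the inverse Jacobian has norm $\poly(K,1/\eps)$.

The path starts at $(I/\sqrt n,1)$, whose first component is a maximally entangled state. Divide the unknowns by $2\Lambda$ and apply Theorem~\ref{thm:path}. The first component of the endpoint is proportional to the unit vector $\sqrt X$, which purifies $X$. We extract it by (B4).
\end{proof}

The dual vector $\omega(\mathcal A(X_\beta)-b)$ is never written down, so its number of non-zero entries plays no role.

\section{Downside of this method: the normalization is restrictive}\label{sec:downside}

In combinatorial problems the natural iterates have entries of constant size, and the natural steps act entrywise. Such a vector can be stored as a block-encoding of $\mathrm{diag}(x)$. Theorem~\ref{thm:main} has no analogue for this encoding.

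\begin{proposition}\label{prop:entrywise}
Let $n=2^T$. There are maps $\Phi_1,\dots,\Phi_T$ of degree $6$ that preserve $\{-1,1\}^n$ and whose Jacobians vanish on that set. A $2$-block-encoding of $\mathrm{diag}(\Phi_t(x))$ takes $O(1)$ calls to a $1$-block-encoding of $\mathrm{diag}(x)$. Nevertheless, for a starting point $x_0\in\{-1,1\}^n$, a $2$-block-encoding of $\mathrm{diag}(x_T)$ with error $1/3$ needs $\Omega(2^T)$ queries to $\mathrm{diag}(x_0)$.
\end{proposition}
\begin{proof}
Index the entries by $a\in\{0,1\}^T$. Let $\Phi_t(x)_a=g(x_ax_{a\oplus e_t})$, where $g(u)=(3u-u^3)/2$. Then $g(\pm1)=\pm1$ and $g'(\pm1)=0$, and (B1) gives the block-encoding. Every entry of $x_T$ is the product of all entries of $x_0$. Computing this parity takes $\Omega(n)$ queries~\cite{BBC01}.
\end{proof}

This is consistent with Theorem~\ref{thm:main}, because dividing the iterates by $\sqrt n$ multiplies a coefficient of degree $j$ by $n^{(j-1)/2}$. The same loss occurs for a direct sum of many independent instances. So the obstacle that~\cite[Section~3.2]{AGGW20} identifies for combinable classes of SDPs also affects our method.

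\section{Lower bound on the quantum query complexity}\label{sec:lower}

Earlier lower bounds~\cite{GKJ16,LKK21,LENS24} are for dynamics that separate nearby states exponentially fast. The same idea, in the form of the hybrid argument~\cite{BBBV97}, gives a bound near each individual instance.

\begin{theorem}\label{thm:lower}
Fix an input to Theorem~\ref{thm:main} with $\nrm{x_t}\le1/2$ for all $t$, and with constant terms of norm at most $\alpha/2$. Let $\kappa$ be its exact sensitivity, and let $C=\alpha(D+1)^4$. There are a time $t\le T$ and a second input, with the same $T,D,\alpha$, orbit in the unit ball and sensitivity at most $2\kappa$, such that the following holds. Every circuit that on both inputs is a $2$-block-encoding of the $t$th iterate, with error $\eps\le1/(64CT^3\kappa)$, makes at least $\alpha\kappa/16$ queries.
\end{theorem}
\begin{proof}
The Jacobians are $C$-Lipschitz on the unit ball. Let the maximum in~\eqref{eq:kappa} be attained at $(s,t)$ by the product $M$, and let $v$ be a unit vector with $\nrm{Mv}=\kappa$. Put $\delta=1/(8CT^3\kappa^2)$. The second input adds $\delta v$ to the constant term $a$ of $\Phi_s$.

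Apply Lemma~\ref{lem:perturb} to the new maps, with the old orbit and its Jacobians as the $u_t$ and $M_t$. The new orbit $\tilde x$ stays within $2T\kappa\delta$ of the old one and has sensitivity at most $2\kappa$. Summing the second-order terms of all steps gives
\[
 \nrm{\tilde x_t-x_t-\delta Mv}\le T\kappa\cdot C(2T\kappa\delta)^2=\kappa\delta/2 .
\]
So $\nrm{\tilde x_t-x_t}\ge\kappa\delta/2$. Since $\eps\le\kappa\delta/8$, the unitaries that the circuit implements on the two inputs differ by at least $\kappa\delta/8$.

The oracle for $a$ has first column $u=(a/\alpha,g)$ for some $g$. Let $\tilde u=((a+\delta v)/\alpha,cg)$, where $c>0$ makes $\tilde u$ a unit vector. Both first components have norm at most $5/8$, so $\nrm{\tilde u-u}\le2\delta/\alpha$. A rotation in $\mathrm{SU}(2)$, acting on a plane that contains $u$ and $\tilde u$, maps $u$ to $\tilde u$ and is within $\nrm{\tilde u-u}$ of the identity. Composing the oracle with it gives an oracle for the second input. With $q$ queries the two circuits differ by at most $2q\delta/\alpha$. Hence $q\ge\alpha\kappa/16$.
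\end{proof}

\section{Conclusion}

For block-encoded polynomial maps with orbits in the unit ball, keeping the iterate in a quantum state has a cost polynomial in the number of steps and the sensitivity. Some questions remain.
\begin{itemize}
\item \textbf{The exponent.} Our lower bound is linear in $\kappa$, while our upper bound is a large power of it. What is the true dependence?
\item \textbf{Unstable dynamics.} Chaotic systems often have stable statistics. Can these be estimated efficiently without following any one orbit?
\item \textbf{Applications.} It would be useful to identify nonlinear problems of practical interest in which both $\alpha$ and $\kappa$ grow slowly with the dimension.
\end{itemize}

\appendix
\section{Perturbing a stable orbit}\label{app:perturb}

The following standard estimate is used in Theorems~\ref{thm:ode} and~\ref{thm:lower}.

\begin{lemma}\label{lem:perturb}
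Let $\Phi_1,\dots,\Phi_T$ have $C$-Lipschitz Jacobians on the unit ball, let $C,\kappa\ge1$, and let $\delta\le1/(8CT^2\kappa^2)$. Let $u_0=0,u_1,\dots,u_T$ have norm at most $1-2T\kappa\delta$. Let $M_1,\dots,M_T$ be real-linear maps with $\nrm{M_t\cdots M_{s+1}}\le\kappa$ for $1\le s\le t\le T$. Suppose that for all $t$,
\[
 \nrm{\Phi_t(u_{t-1})-u_t}\le\delta,\qquad \nrm{\Phi_t'(u_{t-1})-M_t}\le\delta .
\]
Then the orbit of the $\Phi_t$ satisfies $\nrm{x_t-u_t}\le2T\kappa\delta$ and has sensitivity at most $2\kappa$.
\end{lemma}
\begin{proof}
Write $e_t=x_t-u_t=M_te_{t-1}+w_t$, with $e_0=0$. If $\nrm{e_{t-1}}\le2T\kappa\delta$, then $x_{t-1}$ is in the unit ball and
\[
 \nrm{w_t}\le\delta+\delta\nrm{e_{t-1}}+C\nrm{e_{t-1}}^2\le2\delta .
\]
Since $e_t=\sum_{s\le t}M_t\cdots M_{s+1}w_s$, the first claim follows by induction.

Consequently $\nrm{\Phi_t'(x_{t-1})-M_t}\le\delta+2CT\kappa\delta\le3/(8T\kappa)$. Expand a product of Jacobians in these differences. A term with $j$ differences contains $j+1$ runs of consecutive $M_t$, each of norm at most $\kappa$. So the product has norm at most $\kappa(1+3/(8T))^T\le2\kappa$.
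\end{proof}

\end{document}
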